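# Learning to Predict Non-Deterministically Generated Strings by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koppel (1991) proved that a single algorithm learns, with probability 1, every generator which mixes computed bits with coin tosses and runs within a given time bound. In this article we give an elementary proof. The learner keeps one counter for each hypothesis, and the analysis consists of a union bound and three counting steps. Program-length complexity, entropy and martingales are not needed. The same learner succeeds when the coin has an unknown bias, which answers the question at the end of Koppel's article.

**Keywords.** Prediction, learning in the limit, enumeration, biased coin

## 1. Introduction

Picture a learner questioning a native speaker who answers from knowledge when he can, and secretly tosses a coin when he cannot. Before each answer the learner must announce "yes," "no" or "he will toss." Koppel (1991) showed that the learner can eventually get every announcement right, although he is never told which of the past answers were tossed.

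To see how this might be done, give the learner an infinite panel of advisers. Before each answer, every adviser either names it or remains silent. One adviser knows exactly what the native knows. An adviser who names a wrong answer can be dismissed, but that is not enough, since infinitely many advisers might take turns at bluffing once each.

Our learner therefore makes advisers earn his trust. The $j$th adviser needs $2j$ points, and *a point is earned only by naming an answer on an occasion when the learner himself announces a toss.* Under this rule only boundedly many points can be earned through knowledge, because the knowledgeable adviser collects all such points and soon becomes trusted. Any further points must be earned by calling coin tosses, and only finitely many advisers are lucky enough.

Sections 2 and 3 give the definitions, construct the panel and review earlier approaches. Section 4 bounds the luck of the advisers. Section 5 presents the algorithm and proves the theorem. We end with two examples and the biased coin.

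## 2. Formalizing the problem

We use Koppel's model. Strings are binary. We write $|S|$ for the length of $S$, $S_n$ for its $n$th bit, and $S^n$ for its first $n$ bits.

**Definition.** A *non-deterministic bit generator* (NDBG) is a computable function $f$ from finite strings to $\{0,1,c\}$.

Together with an infinite *decision string* $D$, an NDBG $f$ generates an infinite string $y=F(D)$ in stages $n=0,1,2,\ldots$. If $f(y^n)$ is a bit, then $y_{n+1}$ is that bit. If $f(y^n)=c$, then $y_{n+1}$ is the first unused bit of $D$, and we call stage $n$ a *toss*. Until Section 7, the bits of $D$ are independent and unbiased.

Fix a universal machine $U$ which takes a program $z$ and data $x$, and prints its output $U(z,x)$ bit by bit. Fix also a computable function $g:N\to N$.

**Definition.** The NDBG $f$ is *$g$-bounded in $U$* if there is a program $z$ such that, for every infinite $x$ and every $n$, the computation $U(z,x)$ prints the first $n$ bits of $F(x)$ within $g(n)$ steps.

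## 3. Learning

**Definition.** Let $A$ be an algorithm mapping finite strings to $\{0,1,c\}$, and let $y=F(D)$. We say that $A$ makes an *error* at stage $n$ if $A(y^n)\ne f(y^n)$. It *learns $f$ with probability 1* if, with probability 1, it makes only finitely many errors.

Thus naming a bit at a toss is an error even if the coin happens to agree.

As in learning by enumeration (Gold, 1967), the time bound serves only to provide a list of hypotheses which always halt.

**Lemma 1.** *There are functions $h_1,h_2,\ldots$ from finite strings to $\{0,1,c\}$, with $h_j(S)$ computable from $j$ and $S$, such that for every $g$-bounded NDBG $f$, some $h_k$ agrees with $f$ on all initial segments of all the strings $F(D)$.*

*Proof.* List all programs as $z_1,z_2,\ldots$. Given $j$ and $S$, call a bit $b$ *possible* if, for some infinite $x$, the output of $U(z_j,x)$ after $g(|S|+1)$ steps begins with $Sb$. This is decidable, since only a computably bounded initial segment of $x$ can be read in that time. Put $h_j(S)=b$ if $b$ is the only possible bit, and $h_j(S)=c$ otherwise.

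Let $z_k$ witness that $f$ is $g$-bounded, and let $S$ be an initial segment of some $F(D)$. Then $b$ is possible exactly when some $F(x)$ begins with $Sb$. So if $f(S)$ is a bit, it is the only possible one, and if $f(S)=c$, both bits are possible. Hence $h_k(S)=f(S)$. QED

We call the $h_j$ *hypotheses* and $k$ an *index* of $f$. A hypothesis *names a bit* at stage $n$ if its value on $y^n$ is not $c$. The named bit is *right* if it equals $y_{n+1}$, and *wrong* otherwise.

Gold's rule of following the first uncontradicted hypothesis fails here, because the hypothesis which always says $c$ is never contradicted. Koppel overcomes this by searching for a program which compresses $y$ almost optimally. His proof relies on the incompressibility of random strings and on a convergence theorem of Koppel and Atlan (1991).

The shortest earlier route known to us goes through probabilistic prediction. Regard each hypothesis as a measure, with $c$ meaning probability $1/2$, and form a weighted mixture of these measures. Approximate the mixture's conditional probabilities and round them to $0$, $1/2$ or $1$. The work then lies in proving that these conditional probabilities converge to the true ones. This is done with the martingale convergence theorem (Blackwell & Dubins, 1962), or by bounding squared errors by relative entropy and summing over stages (Solomonoff, 1978). Poland and Hutter (2005) present both techniques and apply them to minimum description length. The proof below needs neither the mixture nor a convergence theorem.

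Several of its ingredients have precedents. Hypotheses which may remain silent are the "specialists" of Freund, Schapire, Singer and Warmuth (1997). Rewarding those which predict when the learner abstains appears, in multiplicative form and for a different problem, in Blanchard, Edelman, Goel, Narayanan and Yu (2026). That a computable predictor cannot call infinitely many bits of a random string without a miss is well known (see Tadaki, 2013). Handicapping hypotheses by their indices, so that almost surely only finitely many matter, is also standard. It is used by Hutter (2009), and the union bound in our Lemma 2 has a close counterpart in Garrabrant, Soares and Taylor (2016). What we contribute is the counting rule of Section 5 and its analysis. None of the cited results is assumed.

## 4. Luck

Fix an NDBG $f$ and let $y=F(D)$.

**Definition.** A *guess* is a bit named at a toss. The *luck* $L_j$ of $h_j$ is the number of right guesses it makes before its first wrong guess. If it never guesses wrongly, $L_j$ is the total number of its guesses, possibly infinite.

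The learner cannot observe luck, and we use it only in the analysis.

**Lemma 2.** *For each integer $r\ge1$, with probability at least $1-2^{-r}$,*

$$L_j<j+r\quad\text{for all } j\ge 1. \tag{$*$}$$

*Proof.* Fix $j$ and $m\ge 0$. Let $G_i$ be the event that the first $m$ guesses of $h_j$ are right and its next guess is made at the $i$th toss. The events $G_i$ are disjoint, and each implies $L_j\ge m$. Both the occurrence of $G_i$ and the bit then guessed are determined by $D_1,\ldots,D_{i-1}$. So, given $G_i$, that bit equals $D_i$ with probability $1/2$. Therefore

$$\Pr(L_j\ge m+1)=\tfrac12\sum_i\Pr(G_i)\le\tfrac12\Pr(L_j\ge m).$$

It follows that $\Pr(L_j\ge m)\le2^{-m}$, and $(*)$ fails with probability at most $\sum_{j\ge1}2^{-j-r}=2^{-r}$. QED

## 5. The algorithm

What remains is a deterministic statement.

**Theorem 1.** *There is an algorithm $A$, depending only on $g$ and $U$, which makes at most $4(k+r)^2$ errors whenever $f$ has index $k$ and $D$ satisfies $(*)$.*

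**Main Theorem** (Koppel, 1991). *For every computable $g$, a single algorithm learns with probability 1 each NDBG which is $g$-bounded in $U$.*

*Proof of the Main Theorem from Theorem 1.* By Lemma 1, every such NDBG has an index. By Lemma 2 and Theorem 1, the probability that $A$ makes infinitely many errors is at most $2^{-r}$ for every $r$. Hence it is 0. QED

We now give the algorithm. Every hypothesis starts with no points. A hypothesis is *refuted* once it has named a wrong bit. At a given stage, $h_j$ is *trusted* if the earlier stages have left it unrefuted and with at least $2j$ points. At each stage, $A$ acts as follows.

> **Rule 1.** If some trusted hypothesis names a bit, copy the first such hypothesis.
>
> **Rule 2.** Otherwise say $c$, and give one point to every hypothesis which names a bit at this stage.

At the start of stage $n$ no hypothesis has more than $n$ points, so only those with $j\le n/2$ need be examined. Their points and refutations can be computed from $y^n$ and the earlier outputs of $A$. Thus $A$ is computable and halts on every finite string.

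*Proof of Theorem 1.* We make three counts.

**(a)** *Rule 2 is used at no more than $2k$ stages which are not tosses.*

At each such stage $h_k$ names a bit and gains a point. Since $h_k$ is never refuted, after $2k$ such stages it is trusted forever. From then on Rule 1 applies at every stage which is not a toss.

**(b)** *If $h_j$ is ever trusted, then $j<2k+r$.*

When trusted, $h_j$ has at least $2j$ points. By (a), at most $2k$ of them come from stages which are not tosses. The others were given for guesses, and all its guesses so far are right because it is unrefuted. Hence

$$2j\le 2k+L_j<2k+j+r.$$

**(c)** *Copying $h_j$ causes at most $L_j+1$ errors.*

Consider a stage $n$ at which $A$ copies from $h_j$ a bit $b\ne f(y^n)$. If $b$ is wrong, then $h_j$ is refuted and never copied again. If $b$ is right, then $y_{n+1}\ne f(y^n)$, so the stage is a toss. In that case $b$ is a right guess made while $h_j$ is unrefuted, and there are at most $L_j$ of these.

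The errors under Rule 2 are counted by (a), and those under Rule 1 by (b) and (c). Since $L_j+1\le j+r$, their total is at most

$$2k+\sum_{1\le j<2k+r}(j+r)\;\le\;(2k+r)(2k+2r)\;\le\;4(k+r)^2.\qquad\text{QED}$$

Koppel's argument also shows that his learner succeeds on each individual random decision string, and that it settles on one program. Both features have counterparts here.

First, let $V_r$ be the set of $D$ for which $(*)$ fails. Membership in $V_r$ is witnessed by a finite computation on an initial segment of $D$, and $V_r$ has measure at most $2^{-r}$. So the $V_r$ form a test in the sense of Martin-Löf (1966), and $A$ succeeds on every Martin-Löf random $D$.

Second, under $(*)$ only finitely many hypotheses are ever trusted, and each gains and loses trust at most once. The trusted set is therefore eventually constant. From then on $A$ predicts by one fixed program, which copies the first member of that set to name a bit and says $c$ if there is none.

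## 6. Examples

For illustration we replace the list of Lemma 1 by simpler ones.

**Example 1.** We borrow Koppel's first example. Let $f(S)=1$ if $|S|\equiv3\pmod4$, and $f(S)=c$ otherwise. Suppose that, by a freak of the coin, $y$ begins with fifty 1's followed by a 0. Take three hypotheses: $h_1$ always says $c$, $h_2$ always says 1, and $h_3=f$.

| Stages | Trusted | Output of $A$ | What happens |
|---|---|---|---|
| 0–3 | none | $c$ | $h_2$ gains four points and $h_3$ gains one |
| 4–50 | $h_2$ | 1 | no points are given; $h_2$ is refuted at stage 50 |
| 51–67 | none | $c$ | $h_3$ gains points at stages 51, 55, 59, 63, 67 |
| 68 onward | $h_3$ | $f(y^n)$ | no further errors |

The irrefutable hypothesis $h_1$, which defeats Gold's rule, is harmless here because it never earns a point.

**Example 2.** This example shows why points are given only under Rule 2. Let $f=h_1$ say 1 at even stages and $c$ at odd stages. For $j\ge2$, let $h_j$ agree with $f$ except that it says 1 at stage $4j+1$.

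If every named bit earned a point, each $h_j$ with $j\ge 2$ would be trusted by stage $4j+1$ and would cause an error there. The learner would err infinitely often.

Under our rules, $h_1$ becomes trusted after stage 2, and even stages yield no points thereafter. No other hypothesis collects more than three points, so none is trusted, and $A$ makes just two errors.

## 7. Conclusion

The proof rests on one principle: *a hypothesis deserves credit only for what the learner could not already predict.* Like Koppel's algorithm, ours is enumerative and impractical. Its error bound is also weaker than that of a suitably weighted mixture, for which the expected number of errors is logarithmic in the index.

On the other hand, the algorithm makes no reference to probabilities. Koppel ends his article by asking whether learning remains possible when the coin has a bias known to the learner. It does, and the bias need not be known, computable or even constant.

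**Corollary.** *Suppose there is a $q<1$ such that each bit of $D$, conditionally on the preceding bits, takes each of its two values with probability at most $q$. Then the same algorithm $A$ learns every $g$-bounded NDBG with probability 1.*

*Proof.* In the proof of Lemma 2, each guess is now right with conditional probability at most $q$. So $\Pr(L_j\ge m)\le q^m$, and $(*)$ fails with probability at most $q^{r+1}/(1-q)$, which tends to 0 as $r$ grows. Theorem 1 applies unchanged. QED

This covers every coin which can fall both ways. That restriction is necessary: if the coin always shows 1, the generator which always tosses and the generator which always says 1 produce the same string.
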